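# Confounded or Anti-Causal? Each Hidden Confounder Can Square the Sample Complexity of Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature can be spuriously predictive because it is an effect of the label, or because it shares a hidden cause with the label. Existing sample complexity bounds for invariant risk minimization (IRM) treat the two cases alike. We show that they are very different. We study linear models whose environments change noise variances, and ask how many samples give squared parameter error $\epsilon$ whenever IRM succeeds with infinite data. For all edge weights, all intervention patterns and almost all variances, $O(\epsilon^{-4})$ samples suffice without confounders, however many anti-causal variables there are. With $h$ hidden confounders the bound is $O(\epsilon^{-2^{h+2}})$, and this exponent is attained for every $h$. When the causal predictor is an isolated invariant predictor, the exact local exponent is generically a power of two, and empirical IRM achieves it. The blow-up is not specific to IRM. We give two problems with eight features and five surplus hidden sources, both solved exactly by population IRM, on which every learner needs more than $10^{37}$ samples to reach squared error $0.01$.

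## 1 Introduction

Suppose a laboratory value predicts a disease in several hospitals without causing it. It may be a symptom, in which case it is anti-causal. It may instead reflect an unrecorded exposure that also produces the disease, in which case it is confounded. In both cases, a model that uses it can fail in the next hospital.

IRM [Arjovsky et al., 2019] aims to discard such features by comparing training environments. Ahuja et al. [2020] gave its first finite sample analysis. Under an eigenvalue condition on the environments, they proved that $O(\epsilon^{-2})$ samples bring empirical IRM (EIRM) within squared distance $\epsilon$ of the causal predictor, while empirical risk minimization (ERM) stays biased. Their bound is the same for both kinds of spurious feature, but their experiments differ. With 60,000 images, IRM has test error 33% on anti-causal colored MNIST and 45% on the confounded version, and they suggest that confounding may need more data. We ask: *is there a statistical price for confounding, and how does it grow with the number of confounders?*

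We work with linear structural models whose environments change noise variances, as in the regression experiments of both papers. With $n$ features and $h$ hidden variables, the eigenvalue condition fails in every such model once $n>h+2$ (Section 3.1). We therefore assume only that IRM returns the causal predictor when given infinite data. Our answer has three parts.

**1) Anti-causal variables only ($h=0$).** For almost all variances, EIRM needs $O(\epsilon^{-4})$ samples. This exponent does not grow with the dimension or depend on the graph.

**2) Hidden confounders ($h\geq1$).** The bound becomes $O(\epsilon^{-2^{h+2}})$. It is attained by a model with unit edge weights in which each environment changes at most two variances. A doubly exponential lower bound holds even for learners that know the model class.

**3) Individual problems.** If the causal predictor is isolated among invariant predictors, the local sample complexity is generically one of $\epsilon^{-1},\epsilon^{-2},\epsilon^{-4},\dots,\epsilon^{-2^{h+2}}$.

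**Table 1.** Samples needed for squared error $\epsilon$. Rows 2–4 hold for almost all variances, with constants that depend on the instance.

| Setting | Sample complexity | Source |
|---|---|---|
| Eigenvalue condition | $O(\epsilon^{-2})$ | Ahuja et al. [2020] |
| IRM succeeds, no confounders | $O(\epsilon^{-4})$, tight | Propositions 2, 4 |
| IRM succeeds, $h$ confounders | $O(\epsilon^{-2^{h+2}})$, tight | Propositions 2, 4 |
| One Gaussian instance, isolated solution | $\Theta(\epsilon^{-2^q})$, integer $q\le h+2$ | Propositions 1, 3 |
| Any learner that knows the model class | $\ge\frac14(25\epsilon)^{-2^{h+1}}$ | Proposition 5 |

## 2 Related Works

**Theory of invariant prediction.** The closest work is Ahuja et al. [2020], whose slack formulation of IRM we use. Rosenfeld et al. [2020] and Kamath et al. [2021] give examples where IRM fails, and the latter observe that exact constraints are fragile under sampling. Parulekar et al. [2022] avoid general position assumptions, but their guarantees concern approximate invariance on new environments, not distance to the causal predictor. Fan et al. [2023] obtain parametric rates when the causes are a subset of the observed coordinates. Wang et al. [2024] obtain rates for a risk-matching method under additive interventions and explicit heterogeneity conditions. Zhou et al. [2026] derive a parametric minimax rate by assuming that the invariance gap grows quadratically. We determine how the IRM penalty actually grows. The hardness results of Gu et al. [2025] and Zhou et al. [2026] are computational, whereas ours hold with unlimited computation.

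**Error bounds and singular estimation.** Exponents $2^{-k}$ occur in error bounds for convex quadratic and semidefinite systems [Wang and Pang, 1994; Sturm, 2000]. Our hard instance realizes their repeated-squaring example inside a causal model. Their upper bounds rely on convexity, which the IRM constraints lack. General bounds for polynomial systems [Kollár, 1999] are exponential in the number of variables, here $n$. Our leading-term arguments are in the spirit of tropical geometry [Maclagan and Sturmfels, 2015]. Slow rates from degenerate moment conditions appear in Dovonon and Renault [2013], and ill-conditioned causal identification in Schulman and Srivastava [2016]. Our local benchmark follows Donoho and Liu [1991] and Cai and Low [2015].

## 3 Sample Complexity of IRM with Hidden Confounders

### 3.1 Invariant Risk Minimization under Noise Interventions

The dataset $D$ consists of i.i.d. triples $(e,X^e,Y^e)$. The environment $e$ is drawn from a finite set $\mathcal E_{tr}$ with probabilities $\pi^e>0$. For $\Phi\in\mathbb R^n$, let $R^e(\Phi)=\mathbb E^e[(Y^e-\Phi^{\mathsf T}X^e)^2]$ and $R=\sum_e\pi^eR^e$. The IRM penalty is
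$$R'(\Phi)=\sum_e\pi^e\big(\nabla_{w|w=1}R^e(w\Phi)\big)^2=4\sum_e\pi^eg_e(\Phi)^2,\qquad g_e(\Phi)=\mathbb E^e\big[\Phi^{\mathsf T}X^e(\Phi^{\mathsf T}X^e-Y^e)\big].$$
A predictor is *invariant* if $R'(\Phi)=0$, and IRM minimizes $R$ over invariant predictors. EIRM with slack $\tau$ solves
$$\min_{\Phi\in\mathbb R^n}\hat R(\Phi)\quad\text{s.t.}\quad\hat R'(\Phi)\le\tau.\tag{1}$$
We take $\hat R$ and $\hat R'$ to be the plug-in estimators. (Ahuja et al. estimate $R'$ from pairs of points.)

**Assumption 1. Noise interventions.** There are $K=n+1+h$ independent centered sources $N^e\in\mathbb R^K$, with finite fourth moments and variances $M_{ej}>0$, such that
$$X^e=AN^e,\qquad Y^e=\Phi^{*\mathsf T}X^e+b^{\mathsf T}N^e.$$
With $a=A^{\mathsf T}\Phi^*$ and $B=\{j:b_j\neq0\}$:

1. $a$ and $b$ are nonzero and have disjoint supports;
2. the columns of $A$ outside $B$ span $\mathbb R^n$.

The main example is an acyclic linear structural model with $n$ features, a label and $h$ hidden root variables, each with its own noise. Condition 1 says that no source feeds both the causal prediction and the label noise. Condition 2 holds automatically, because the features' own noises give a triangular submatrix of $A$ with nonzero diagonal. Any number of features may descend from $Y$, and the features may be scrambled by any invertible matrix. In general $h$ counts the sources in excess of the observed variables, and we call it the number of confounders.

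By condition 2, the residual of every $\Phi\ne\Phi^*$ involves a source outside $B$. So $\Phi^*$ is the only linear predictor whose risk stays bounded when test environments inflate those sources. We write $\mathsf{err}(\Phi)=\|\Phi-\Phi^*\|^2$.

**Assumption 2. Intervention pattern.** For a fixed nonnegative matrix $\Delta$, we have $M_{ej}=\kappa_j+\zeta_j\Delta_{ej}$, where $\theta=(\kappa,\zeta)\in(0,\infty)^{2K}$.

The matrix $\Delta$ records which environments act on which sources. Each source has a baseline variance $\kappa_j$ and an intervention strength $\zeta_j$. The phrase "almost every" refers to Lebesgue measure on $\theta$ alone, with $A,b,\Phi^*,\Delta,\pi$ arbitrary and fixed.

We say that IRM *succeeds* if $\Phi^*$ is its unique solution. We say that $\Phi^*$ is *isolated* if some ball around it contains no other invariant predictor.

**Why the existing bound does not apply.** Ahuja et al. require the vectors $\mathbb E^e[X^e(X^{e\mathsf T}d-b^{\mathsf T}N^e)]$, $e\in\mathcal E_{tr}$, to span $\mathbb R^n$ for every $d$ that is not too short. These vectors equal $A\,\mathrm{diag}(M_{e\cdot})(A^{\mathsf T}d-b)$. Condition 2 gives $|B|\le h+1$, so choose $J\supseteq B$ with $|J|=h+2$. The range of $A^{\mathsf T}$ has codimension $h+1$, so for a whole line of $d$ the vector $A^{\mathsf T}d$ is supported on $J$. The span then has dimension at most $h+2$, whatever the number of environments.

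### 3.2 Growth of the IRM Penalty

We say that an instance has *depth* $q$ if
$$\min_{\mathsf{err}(\Phi)=\epsilon}R'(\Phi)=\Theta\big(\epsilon^{2^q}\big)\quad\text{as }\epsilon\to0.\tag{2}$$

**Proposition 1.** *Under Assumptions 1 and 2, the following hold for almost every $\theta$.*

*(a) If IRM succeeds, there is $c>0$ such that every $\Phi$ near $\Phi^*$ satisfies*
$$R'(\Phi)\ge c\,\mathsf{err}(\Phi)^{2^{h+2}}\qquad\text{or}\qquad R(\Phi)-R(\Phi^*)\ge c\,\mathsf{err}(\Phi).$$

*(b) If $\Phi^*$ is isolated, the instance has depth $q$ for some integer $0\le q\le h+2$.*

**Proof Sketch.** Write a predictor through its loadings on the sources. The IRM constraints become separable quadratics on a subspace of codimension $h+1$. Along a curve of nearly invariant predictors, each loading vanishes at some order. The $h+1$ linear relations cannot link all of the $h+2$ ranges $(1,2],(2,4],\dots,(2^{h+1},2^{h+2}]$ of orders. Cutting the curve at a free range gives exactly invariant predictors for slightly different variances, which is impossible at a generic $\theta$. For (b), we deform the orders by an increasing map that commutes with doubling. This would increase any exponent that is not a power of two. Full proofs are in the supplement.

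### 3.3 Upper and Lower Bounds

**Proposition 2.** *Suppose Assumption 1 holds, IRM succeeds and the instance has depth $q$. There are $C,\tau_0>0$ with the following property. If $0<\tau\le\tau_0$ and $|D|\ge C/(\delta\tau)$, then with probability at least $1-\delta$ every solution of (1) satisfies*
$$\mathsf{err}(\hat\Phi)\le C\tau^{2^{-q}}.$$
*Under Assumption 2, for almost every $\theta$ at which IRM succeeds, the same bound holds with $q=h+2$, whether or not $\Phi^*$ is isolated.*

Thus $O(\epsilon^{-2^q})$ samples suffice, and the slack $\tau=C/(\delta|D|)$ does not use the value of $q$.

For the converse, let the sources be Gaussian and let $\Gamma^e$ be the covariance of $(X^e,Y^e)$. A *rival* consists of a predictor $\Phi^\dagger$ and nondegenerate centered Gaussian environments, with the same $\pi$, such that:

- $Y^e-\Phi^{\dagger\mathsf T}X^e$ is independent of $\Phi^{\dagger\mathsf T}X^e$ in every environment;
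- $\Phi^\dagger$ and the covariances are within a fixed radius $\rho$ of $\Phi^*$ and $\Gamma^e$.

A rival is an instance of the linear model of Arjovsky et al., with causal predictor $\Phi^\dagger$. A learner is *$\epsilon$-accurate* on an instance if, with probability at least $3/4$, its output is within squared distance $\epsilon$ of that instance's causal predictor. Let $\mathsf{SC}(\epsilon)$ be the least sample size such that, for every rival, some learner is $\epsilon$-accurate on both the given instance and the rival.

**Proposition 3.** *For a Gaussian instance of depth $q$ and all sufficiently small $\rho$, we have $\mathsf{SC}(\epsilon)=\Theta(\epsilon^{-2^q})$. If $|\mathcal E_{tr}|>n$, this remains true when we admit only rivals whose sole nonzero invariant predictor is $\Phi^\dagger$.*

**Implications of Propositions 1–3.** EIRM matches the rate of a learner that is told that the truth is one of two given instances. Its exponent is bounded in terms of the number of confounders alone. The bound $h+2$ is a worst case over intervention patterns. For example, $q\le1$ whenever $M$ has full column rank, by (4) below. We next show that the worst case occurs in a simple model.

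### 3.4 Confounders vs. Anti-Causal Variables

The *chain model* has one cause, one anti-causal feature, $h$ confounded features and one irrelevant feature:
$$\begin{aligned}
X_*&\leftarrow N_*, & Y&\leftarrow X_*+H_0+H_1+\dots+H_h,\\
X_0&\leftarrow Y+N_0,\qquad & X_i&\leftarrow H_i+N_i\quad(1\le i\le h),\qquad X_{h+1}\leftarrow N_{h+1}.
\end{aligned}\tag{3}$$
Here $H_0$ is the label's own noise and $H_1,\dots,H_h$ are the confounders. Group the sources into $h+3$ blocks,
$$\{N_*\},\quad\{N_0\},\quad\{H_0,N_1\},\quad\dots,\quad\{H_h,N_{h+1}\}.$$
A reference environment has a zero row in $\Delta$. For each block except $\{N_*\}$, there is one more environment whose row is the indicator of that block.

Call a positive variance matrix *block-constant* if the sources in each block share a variance in each environment, and the resulting $(h+3)\times(h+3)$ matrix is nonsingular. The choice $\kappa_j=\zeta_j=1$ is an example.

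**Proposition 4.** *Consider the chain model with any $h\ge0$.*

*(a) For every $\theta$, the only invariant predictors are $0$ and $\Phi^*$, IRM succeeds, and the depth is $h+2$.*

*(b) For every block-constant variance matrix, there are $c,C,\tau_0>0$ with the following property. If $0<\tau\le\tau_0$ and $|D|\ge C/(\delta\tau)$, then with probability at least $1-\delta$ every solution of (1) satisfies $\mathsf{err}(\hat\Phi)\ge c\,\tau^{2^{-(h+2)}}$. The same bound holds when (1) is solved with the true $R$ and $R'$.*

In (b) we may use bounded sources and rescale each environment so that the label noise has unit variance. The instance then satisfies all the conditions of the linear generative model of Ahuja et al., although not their separate eigenvalue condition.

The rivals in Proposition 3 need not satisfy Assumption 1 with the same $h$. Our last result shows that knowing this structure does not remove the blow-up. Its constants are explicit.

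**Proposition 5.** *Let $h\ge0$ and $0<\epsilon\le1/100$. There are two Gaussian instances of Assumption 1 with $h+3$ features, $h+3$ environments, the same $h$, the same $\pi$, and the same variance matrix with entries in $\{1,2\}$. IRM succeeds on both. Every learner that is $\epsilon$-accurate on both needs*
$$|D|\ge\tfrac14(25\epsilon)^{-2^{h+1}}.$$

**Proof Sketch.** Put a tiny weight $z$ on $X_0$. In the environment that changes $H_0$ and $N_1$, this violates invariance by order $z$. A weight of order $\sqrt z$ on $X_1$ cancels the violation. But $X_1$ is confounded, so there is now a violation of order $\sqrt z$ in the next environment, which a weight of order $z^{1/4}$ on $X_2$ cancels. At the end of the chain the weight has order $z^{2^{-(h+1)}}$. Changing the label by order $z$ makes this predictor the causal one.

**Implications of Proposition 5.** For $h=5$ and $\epsilon=0.01$, the bound is $4^{63}>10^{37}$. Every intervention doubles a variance, and every edge in (3) has weight one, so the difficulty does not come from weak interventions. Anti-causal features alone cannot form a long chain, because they all see the label noise through the single source $H_0$.

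## 4 Conclusion

Under noise interventions with generic variances, anti-causal variables keep the sample complexity exponent of IRM at most four, while each hidden confounder doubles the worst-case exponent. Identifiability of the causal predictor can therefore say very little about the data needed to learn it.

The results have limits. Edge weights are fixed across environments, and the constants in Propositions 1–4 depend on the instance. Propositions 3 and 5 allow the label noise variance to vary, so they do not cover learners that know it to be constant. For learners that know Assumption 1, one doubling separates our lower and upper exponents. Finally, our results concern linear regression and do not establish the cause of the gap on colored MNIST.

## 5 Supplement

Throughout, $c$ and $C$ denote positive constants that may depend on the instance.

### 5.1 Source Coordinates and Generic Variances

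Let $V$ be the range of $A^{\mathsf T}$, a subspace of $\mathbb R^K$ of codimension $h+1$. Identify $\Phi$ with $x=A^{\mathsf T}(\Phi-\Phi^*)\in V$, and put $|x|=\|\Phi-\Phi^*\|$, which is a norm on $V$. The prediction is $(a+x)^{\mathsf T}N^e$ and the residual is $(b-x)^{\mathsf T}N^e$. Since $a_jb_j=0$,
$$\big(g_e(\Phi)\big)_e=Ms(x),\qquad s_j(x)=x_j(x_j+a_j-b_j).\tag{4}$$
In particular $R'=\Theta(\|Ms\|^2)$. With $\bar M_j=\sum_e\pi^eM_{ej}$, the excess risk is
$$G(x):=R(\Phi)-R(\Phi^*)=\sum_j\bar M_jr_j(x),\qquad r_j(x)=x_j(x_j-2b_j).\tag{5}$$
Note that $r_j=2s_j-x_j^2$ for $j\in B$ and $r_j=x_j^2$ otherwise. We write $M_\theta$ and $G_\theta$ when $\theta$ varies.

We use the following standard facts [Bochnak et al., 1998].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic, and minimizers can be selected semialgebraically.
- The boundary of a semialgebraic set and the discontinuity set of a semialgebraic function have measure zero.
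- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- For small $t>0$, a semialgebraic function of $t$ is a convergent Puiseux series.

The *order* of a series is its smallest exponent. The zero series has order $\infty$ and leading term $0$.

**Lemma 1.** *Let $\mu(\theta,t)\ge0$ be semialgebraic on $(0,\infty)^{2K}\times(0,1)$. For almost every $\theta$ such that $\mu(\theta,t)>0$ for all small $t$, there are $\alpha\in\mathbb Q$, $c,t_0>0$ and a neighborhood $U$ of $\theta$ with*
$$c\,t^\alpha\le\mu(\theta',t)\le t^\alpha/c\qquad\text{for all }\theta'\in U,\ 0<t<t_0.$$

*Proof.* Choose a nonzero polynomial $F$ with $F(\theta,t,\mu(\theta,t))=0$. Discard the null set of $\theta$ for which $F(\theta,\cdot,\cdot)\equiv0$. For each remaining $\theta$ as in the statement, $\mu(\theta,t)\sim\ell(\theta)t^\alpha$ with $\ell(\theta)>0$. Two distinct monomials $t^i\mu^j$ of $F$ must have the same order, so $\alpha$ belongs to a finite set that depends only on $F$.

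For each such $\alpha$, the set $\Theta_\alpha$ of parameters with this exponent is semialgebraic. Let $t_1(\theta)\le1$ be the largest number such that $\ell/2\le t^{-\alpha}\mu\le2\ell$ on $(0,t_1)$. Both $\ell$ and $t_1$ are positive semialgebraic functions on $\Theta_\alpha$. Almost every point of $\Theta_\alpha$ is an interior point at which both are continuous, and the claim holds at such points. ∎

We will twice use the following *rescaling step*. Suppose $\tilde x(t)\in V$ and $\tilde s(t)\in\mathbb R^K$ are finite sums of powers of $t$, and that $\tilde s_j$ and $s_j(\tilde x)$ have the same leading term for every $j$. Put $\lambda_j(t)=\tilde s_j/s_j(\tilde x)$, with $\lambda_j=1$ if both vanish identically. Then $\lambda_j\to1$. Multiplying $\kappa_j$ and $\zeta_j$ by $\lambda_j(t)$ gives parameters $\theta(t)\to\theta$ with
$$M_{\theta(t)}\,s(\tilde x(t))=M_\theta\,\tilde s(t).\tag{6}$$

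**Lemma 2.** *Let $x(t)\in V$ be a Puiseux curve with $|x(t)|=t$ and $M_\theta s(x(t))=o(t^{2^{h+2}})$. There are $\tilde x(t)=x(t)+o(t)$ in $V$ and $\theta(t)\to\theta$ such that*
$$M_{\theta(t)}s(\tilde x(t))=0,\qquad G_{\theta(t)}(\tilde x(t))=G_\theta(x(t))+o(t^2).$$

*Proof.* Write $V=\ker L$, where $L$ has columns $L_j\in\mathbb R^{h+1}$. Let $\nu_j\ge1$ be the order of $x_j$, and put $F_k=\mathrm{span}\{L_j:\nu_j\le k\}$. The chain $F_1\subseteq F_2\subseteq F_4\subseteq\dots\subseteq F_{2^{h+2}}$ consists of $h+3$ subspaces of $\mathbb R^{h+1}$. Hence $F_k=F_{2k}$ for some $1\le k\le2^{h+1}$.

Obtain $\tilde s$ from $s(x(t))$ by deleting all terms with exponent above $2k$. Truncation commutes with linear maps, so $M_\theta\tilde s=0$.

To define $\tilde x$, first truncate $x(t)$ in the same way. The result lies in $V$. Next consider each $j$ with $k<\nu_j\le2k$ and $a_j=b_j=0$. Since $F_{2k}=F_k$, we can write $L_j=\sum_{l:\nu_l\le k}\xi_{jl}L_l$. Add $\xi_{jl}$ times coordinate $j$ to coordinate $l$ for each such $l$, and then set coordinate $j$ to zero. This keeps the curve in $V$. All changes have order above $k$, so $\tilde x=x+o(t)$.

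We now compare leading terms.

- Suppose $\nu_j\le k$, or $k<\nu_j\le2k$ with $a_j-b_j\ne0$. Then $\tilde x_j$ has the leading term of $x_j$, and $s_j(x)$ has order at most $2k$. So $\tilde s_j$ and $s_j(\tilde x)$ both have the leading term of $s_j(x)$.
- In all other cases $\tilde x_j=0$ and $s_j(x)$ has order above $2k$. So $\tilde s_j=s_j(\tilde x)=0$.

The rescaling step now gives the first claim. For the second, $2k\ge2$ implies $\lambda_js_j(\tilde x)=\tilde s_j=s_j(x)+o(t^2)$. Also $\lambda_j\tilde x_j^2=x_j^2+o(t^2)$. Each $r_j$ is a fixed linear combination of $s_j$ and $x_j^2$, so (5) finishes the proof. ∎

The next lemma lets us remove a small excess risk without disturbing the constraints.

**Lemma 3.** *Suppose $x=x(t)\in V$, $|x|\sim t$, $\theta(t)\to\theta$ and $G_{\theta(t)}(x)\le o(t^2)$. Then for small $t$, $\|r(x)-\beta s(x)\|\ge ct^2$ for all $\beta\in\mathbb R$.*

*Proof.* First let $|2-\beta|\ge1/2$. In (5) the quadratic terms sum to at least $ct^2$, so some $j\in B$ has $|x_j|\ge ct^2$. For this $j$,
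$$r_j-\beta s_j=x_j\big[(2-\beta)(x_j-b_j)-x_j\big],$$
and the bracket has absolute value at least $|b_j|/4$ for small $t$.

Now let $|2-\beta|<1/2$. By condition 2 of Assumption 1, some $j\notin B$ has $|x_j|\ge ct$. For this $j$,
$$r_j-\beta s_j=x_j\big[(1-\beta)x_j-\beta a_j\big].$$
For small $t$ the bracket has absolute value at least $|x_j|/2$, whether or not $a_j=0$. ∎

### 5.2 Proofs for the Propositions

**Proof of Proposition 1.** Apply Lemma 1 to
$$\mu_1(\theta,t)=\min_{x\in V,\,|x|=t}\|M_\theta s(x)\|,\qquad\mu_2(\theta,t)=\min_{x\in V,\,|x|=t}\big(\|M_\theta s(x)\|+G_\theta(x)_+\big),$$
where $G_+=\max(G,0)$. Fix $\theta$ outside the two null sets.

*(a)* If IRM succeeds, then $\mu_2(\theta,t)>0$ for all $t$. Lemma 1 gives $U$ and $t_0$ such that
$$\text{no }\theta'\in U\text{ and }x\in V\text{ with }0<|x|<t_0\text{ satisfy }M_{\theta'}s(x)=0\text{ and }G_{\theta'}(x)\le0.\tag{7}$$
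Suppose (a) is false. Then the semialgebraic function
$$t\mapsto\min_{x\in V,\,|x|=t}\Big(\frac{\|M_\theta s(x)\|}{t^{2^{h+2}}}+\frac{G_\theta(x)_+}{t^2}\Big)$$
has lower limit zero as $t\to0$, and therefore has limit zero. Apply Lemma 2 to a semialgebraic curve of minimizers. We obtain $\tilde x(t)$ and $\theta(t)\to\theta$ with $M_{\theta(t)}s(\tilde x)=0$ and $\gamma(t):=G_{\theta(t)}(\tilde x)_+=o(t^2)$.

Let $r_\perp$ be the component of $r(\tilde x)$ orthogonal to $s(\tilde x)$. By Lemma 3, $\|r_\perp\|\ge ct^2$, so $m=-\gamma r_\perp/\|r_\perp\|^2$ tends to zero. Add $m$ to the baseline variances of $\theta(t)$. Each constraint changes by $m^{\mathsf T}s(\tilde x)=0$, and the excess risk changes by $m^{\mathsf T}r(\tilde x)=-\gamma$. For small $t$ this contradicts (7).

*(b)* If $\Phi^*$ is isolated, Lemma 1 gives $\mu_1(\theta',t)=\Theta(t^\alpha)$ uniformly for $\theta'$ near $\theta$. The left side of (2) is then $\Theta(\epsilon^\alpha)$. We have $\alpha\ge1$ because $s(x)=O(|x|)$. Let $x(t)$ be a semialgebraic curve of minimizers for $\mu_1(\theta,t)$. If $\alpha>2^{h+2}$, Lemma 2 gives $\mu_1(\theta(t),|\tilde x(t)|)=0$, a contradiction.

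It remains to show that $\alpha$ is a power of two. Delete from $x(t)$ all terms with exponent above $\alpha$. The curve is now a finite sum, lies in $V$, and satisfies $|x(t)|\sim t$ and $M_\theta s(x(t))=O(t^\alpha)$. Define $\phi$ on $[1,\infty)$ by
$$\phi(2^{i+y})=2^{i+\sqrt y},\qquad i\in\{0,1,2,\dots\},\quad0\le y<1.$$
This map is strictly increasing and satisfies $\phi(1)=1$ and $\phi(2\nu)=2\phi(\nu)$. Moreover $\phi(\nu)>\nu$ unless $\nu$ is a power of two.

Let $T$ be the linear map on finite sums that replaces $t^\nu$ by $t^{\phi(\nu)}$. Put $\tilde x=Tx$ and $\tilde s=T(s(x))$. Then $\tilde x\in V$, $|\tilde x|\sim t$, and
$$M_\theta\tilde s=T\big(M_\theta s(x)\big)=O(t^{\phi(\alpha)}).$$
Suppose $x_j$ has leading term $\xi t^\nu$. If $a_j-b_j\ne0$, both $\tilde s_j$ and $s_j(\tilde x)$ have leading term $(a_j-b_j)\xi t^{\phi(\nu)}$. Otherwise their leading terms are $\xi^2t^{\phi(2\nu)}$ and $\xi^2t^{2\phi(\nu)}$, which agree. If $x_j=0$, both vanish. So (6) applies and gives
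$$c\,t^\alpha\le\mu_1\big(\theta(t),|\tilde x(t)|\big)\le\|M_\theta\tilde s\|=O(t^{\phi(\alpha)}).$$
Hence $\phi(\alpha)\le\alpha$, and $\alpha$ is a power of two. ∎

**Proof of Proposition 2.** Fix $c_0>0$. By Chebyshev's inequality, if $|D|\ge C/(\delta\tau)$ with $C$ large, then with probability at least $1-\delta$ all empirical frequencies and second moment matrices are within $c_0\sqrt\tau$ of their true values. For small $c_0$, this event implies that for all $\Phi=\Phi^*+d$,
$$\begin{aligned}
\big|\hat R(\Phi)-\hat R(\Phi^*)-R(\Phi)+R(\Phi^*)\big|&\le\sqrt\tau\,(\|d\|+\|d\|^2),\\
\big|\hat R'(\Phi)^{1/2}-R'(\Phi)^{1/2}\big|&\le\tfrac14\sqrt\tau\,(1+\|d\|^2).
\end{aligned}\tag{8}$$
So $\Phi^*$ is feasible for (1), and any solution $\hat\Phi=\Phi^*+d$ has $\hat R(\hat\Phi)\le\hat R(\Phi^*)$. Since $R$ is a strongly convex quadratic, (8) first gives $\|d\|\le C$ for small $\tau$, and then
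$$R(\hat\Phi)-R(\Phi^*)\le C\sqrt\tau\,\|d\|,\qquad R'(\hat\Phi)\le C\tau.\tag{9}$$
As $\tau\to0$, the compact sets defined by (9) and $\|d\|\le C$ decrease to $\{\Phi^*\}$, because IRM succeeds. So for small $\tau$, $\hat\Phi$ lies in any prescribed neighborhood of $\Phi^*$.

If the depth is $q$, then (2) and (9) give $\mathsf{err}(\hat\Phi)^{2^q}\le C\tau$. For the last statement, Proposition 1(a) and (9) give either $\mathsf{err}(\hat\Phi)^{2^{h+2}}\le C\tau$ or $\mathsf{err}(\hat\Phi)\le C\tau$. Both imply the claim. ∎

The lower bounds use Le Cam's two-point argument. Suppose a learner is $\epsilon$-accurate on two instances whose causal predictors are more than $2\sqrt\epsilon$ apart. The two laws of $D$ then have total variation distance at least $1/2$. By Pinsker's inequality,
$$|D|\cdot\mathsf{KL}\ge1/2,\tag{10}$$
where $\mathsf{KL}$ is the divergence between the laws of a single observation.

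**Proof of Proposition 3.** *Lower bound.* By (2), there is $\Phi^\dagger$ with $\mathsf{err}(\Phi^\dagger)=5\epsilon$ and $R'(\Phi^\dagger)=O(\epsilon^{2^q})$. Put $f=\Phi^{\dagger\mathsf T}X^e$ and replace $Y^e$ by $Y^e+\beta_ef$, where $\beta_e=g_e(\Phi^\dagger)/\mathbb E^e[f^2]$. The new residual is uncorrelated with $f$, hence independent of it. For small $\epsilon$ this is a rival. Condition 2 gives $b\notin V$, so $\mathsf{Var}^e(Y^e|X^e)>0$, and
$$\mathsf{KL}=\sum_e\pi^e\frac{\beta_e^2\,\mathbb E^e[f^2]}{2\,\mathsf{Var}^e(Y^e|X^e)}=O(\epsilon^{2^q}).$$
Now apply (10).

Suppose $|\mathcal E_{tr}|>n$. Let $\mathcal L$ be the linear space of tuples of symmetric matrices $(\Gamma^e)_e$ with $g_e(\Phi^\dagger)=0$ for all $e$. For $\Phi\notin\{0,\Phi^\dagger\}$, the linear functional $\Gamma^e\mapsto g_e(\Phi)$ is not a multiple of $\Gamma^e\mapsto g_e(\Phi^\dagger)$. Indeed, $(\Phi\Phi^{\mathsf T},\Phi)=\lambda(\Phi^\dagger\Phi^{\dagger\mathsf T},\Phi^\dagger)$ forces $\lambda^2=\lambda$. So each such $\Phi$ is invariant only on a subspace of $\mathcal L$ of codimension $|\mathcal E_{tr}|$. The union of these subspaces is semialgebraic of codimension at least $|\mathcal E_{tr}|-n>0$. An arbitrarily small perturbation of the rival within $\mathcal L$ avoids this union and preserves the bound on $\mathsf{KL}$.

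*Upper bound.* If $\mathsf{err}(\Phi^\dagger)\le\epsilon$, output $\Phi^*$. Otherwise $R'(\Phi^\dagger)$ is zero under the rival, and by (2) it is at least $c\epsilon^{2^q}$ under the given instance, provided $\rho$ is small. With probability at least $3/4$, the statistic $\hat R'(\Phi^\dagger)^{1/2}$ is within $C|D|^{-1/2}$ of its population value, uniformly over rivals. Thresholding it identifies the instance once $|D|\ge C\epsilon^{-2^q}$. ∎

**Proof of Proposition 4.** In the chain model, a linear predictor has the form
$$\Phi^{\mathsf T}X=pN_*+\sum_{i=0}^{h+1}v_iN_i+\sum_{i=0}^hu_iH_i,\qquad u_0=v_0,\quad u_i=v_0+v_i\ \ (1\le i\le h).$$
The pair $(p,v)$ is a linear coordinate system in which $\Phi^*=(1,0)$. The entries of $s$ are $p(p-1)$ for $N_*$, $v_i^2$ for $N_i$, and $u_i(u_i-1)$ for $H_i$.

*(a)* Subtracting the reference constraint from the others leaves
$$\zeta_{N_0}v_0^2\qquad\text{and}\qquad\zeta_{H_i}u_i(u_i-1)+\zeta_{N_{i+1}}v_{i+1}^2\quad(0\le i\le h).\tag{11}$$
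If these vanish, then $v_0=0$, and by induction $v=0$. The reference constraint then gives $p\in\{0,1\}$. Since $R(\Phi^*)<R(0)$, IRM succeeds.

For $\Phi$ near $\Phi^*$, put $\eta=R'(\Phi)^{1/2}$. By (11), $v_0^2=O(\eta)$ and $v_{i+1}^2=O(\eta+|v_0|+|v_i|)$. Hence $|v_i|=O(\eta^{2^{-(i+1)}})$. The reference constraint gives $|p-1|=O(\eta+\|v\|)$. Therefore $R'(\Phi)\ge c\,\mathsf{err}(\Phi)^{2^{h+2}}$.

Conversely, take $v_0=z>0$ small. Choose $v_1,\dots,v_{h+1}>0$ in turn so that the second expression in (11) vanishes for each $i$. Then choose $p$ near $1$ to satisfy the reference constraint. This gives a continuous curve with $v_i=\Theta(z^{2^{-i}})$, $\mathsf{err}=\Theta(z^{2^{-h}})$ and $R'=\Theta(z^4)$. So the depth is $h+2$.

*(b)* For a block-constant matrix, $R'$ is comparable to the sum of the squared block sums of $s$. Let $\Phi_z$ have $p=1$, $v_0=z$ and $v_{i+1}=\sqrt{u_i(1-u_i)}$. Only the block $\{N_0\}$ has a nonzero sum, so $R'(\Phi_z)=O(z^4)$. By (5), for small $z$,
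$$R(\Phi_z)-R(\Phi^*)=\bar M_{N_0}z^2-\sum_{i=0}^h\bar M_{H_i}u_i\le-c\,z^{2^{-h}}.$$
Take $z=c_1\tau^{1/4}$ with $c_1$ small. On the event (8), $\Phi_z$ is feasible, and $\hat\Phi$ is bounded and satisfies (9). Hence
$$R(\hat\Phi)-R(\Phi^*)\le-c\,\tau^{2^{-(h+2)}}+C\sqrt\tau.$$
On the other hand, the block sums of $\hat\Phi$ are $O(\sqrt\tau)$ by (9). Its coordinates therefore satisfy $u_i=u_i^2+v_{i+1}^2+O(\sqrt\tau)$, and (5) gives
$$R(\hat\Phi)-R(\Phi^*)\ge-2\sum_i\bar M_{H_i}u_i\ge-C\,\mathsf{err}(\hat\Phi)-C\sqrt\tau.$$
Since $2^{-(h+2)}\le1/4$, the $\sqrt\tau$ terms are negligible and the claim follows. For the population problem, (8) holds trivially. ∎

**Proof of Proposition 5.** The first instance is the Gaussian chain model with $\kappa_j=\zeta_j=1$. For the second, put
$$z=\tfrac25(25\epsilon)^{2^h}\le\tfrac1{10}.$$
Keep $X$ as the same function of the sources, and use the label $Y^\dagger=Y+z(N_0+N_{h+1})$. The variance matrix is block-constant, so a predictor is invariant for $Y^\dagger$ exactly when
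$$\begin{gathered}
p(p-1)=0,\qquad v_0(v_0-z)=0,\\
v_{i+1}^2=u_i(1-u_i)\ \ (0\le i<h),\qquad v_{h+1}(v_{h+1}-z)=u_h(1-u_h).
\end{gathered}\tag{12}$$
Let $\Phi^\dagger=(1,v)$ be the solution with $v_0=z$ that takes the larger root at every step.

*Separation.* By induction, $0<v_i\le1/2$ and $v_i\le u_i\le3/5$ for $i\le h$. Hence $u_i(1-u_i)\ge\frac25v_i$, and so $\frac52v_{i+1}\ge(\frac52v_i)^{1/2}$, with strict inequality for $i=h$. It follows that $v_i\ge2z$ for all $i\ge1$, and that
$$v_{h+1}>\tfrac25\big(\tfrac52z\big)^{2^{-(h+1)}}=2\sqrt\epsilon.$$
Since $v_{h+1}$ is the coefficient of $X_{h+1}$, we have $\|\Phi^\dagger-\Phi^*\|>2\sqrt\epsilon$.

*The second instance satisfies Assumption 1.* The residual $Y^\dagger-\Phi^{\dagger\mathsf T}X$ does not involve $N_*$ or $N_0$. By (12), within each block $\{H_i,N_{i+1}\}$ its loading vector is orthogonal to that of the prediction. Rotate each such block so that these two vectors lie along the axes. The two sources are i.i.d. Gaussian in every environment, so the rotation preserves independence and $M$. This proves condition 1.

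For condition 2, suppose a predictor $(\tilde p,\tilde v)$ loads only on the residual directions. Then $\tilde p=\tilde v_0=0$. Each pair $(\tilde v_i,\tilde v_{i+1})$ is then a multiple of a vector whose first entry is $1-u_i\ne0$. By induction $\tilde v=0$, as required.

*IRM succeeds on it.* Let $(\tilde p,\tilde v)$ solve (12).

- If $\tilde v_0=0$, then $\tilde v_i=0$ for $i\le h$, and $\tilde v_{h+1}\in\{0,z\}$.
- If $\tilde v_0=z$, suppose the negative root is first taken at some $1\le i\le h$. Then $\tilde u_i=z-v_i\le-z$. The next equation has right side at most $-z$ and left side at least $-z^2/4$, which is impossible.

So every solution satisfies $(\tilde p,\tilde v)\le(1,v)$ coordinatewise. The risk of an invariant predictor is $\mathbb E[(Y^\dagger)^2]-\mathbb E[Y^\dagger\Phi^{\mathsf T}X]$. The last expectation is a linear function of $(\tilde p,\tilde v)$ with strictly positive coefficients. Hence $\Phi^\dagger$ is the unique IRM solution.

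*Indistinguishability.* Fix an environment and write $\|\cdot\|_2$ for the $L^2$ norm. Put $W=z(N_0+N_{h+1})$, so that $\|W\|_2^2\le3z^2$. Split $W$ into $W_\parallel=\mathbb E[W|X]$ and $W_\perp=W-W_\parallel$. The sources $N_0$ and $H_0$ alone give
$$\sigma^2:=\mathsf{Var}(Y|X)\ge\min_{y\in\mathbb R}\big(y^2+(1-y)^2\big)=\tfrac12.$$
Let $\omega=\mathsf{Var}(Y^\dagger|X)^{1/2}/\sigma$. Then $|\omega-1|\le\|W_\perp\|_2/\sigma\le\sqrt6\,z<1/4$. Using $\log\omega\ge1-1/\omega$,
$$\frac{\omega^2-1}2-\log\omega\le(\omega-1)^2\,\frac{\omega+2}{2\omega}\le2(\omega-1)^2.$$
The law of $X$ is the same in both instances, so the divergence of the second from the first in this environment is
$$\frac{\|W_\parallel\|_2^2}{2\sigma^2}+\frac{\omega^2-1}2-\log\omega\le\frac{2\|W\|_2^2}{\sigma^2}\le12z^2.$$
Averaging over environments and applying (10),
$$|D|\ge\frac1{24z^2}=\frac{25}{96}(25\epsilon)^{-2^{h+1}}\ge\frac14(25\epsilon)^{-2^{h+1}}.\qquad∎$$
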